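# A Sharp Threshold for Social Learning over Sparse Block Models with Many Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Social learning allows a group to identify a hypothesis that none of its members can identify alone. We determine when this remains possible if the network contains $K$ communities, each with its own true hypothesis, and every agent holds a bounded amount of information. We consider the sparse symmetric stochastic block model with randomly drawn likelihoods, and let the number of agents grow before $K$ and the number of rounds. At every fixed degree, the outcome is decided by the uniform integrability of a martingale that does not involve $K$. On one side of this threshold, the accuracy of every decentralized protocol vanishes as $K$ grows, uniformly in the number of rounds. On the other side, a simple belief recursion gives a constant fraction of the agents their own truth in order $\log\log K$ rounds, with the optimal leading constant. At large degree, this fraction tends to one, and the threshold is explicit and lies below the Kesten–Stigum bound. For sensors that distinguish finitely many classes, traditional and adaptive social learning fail everywhere below that bound. The converse rests on a new information-combining inequality for symmetric channels.

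**Index Terms:** Social learning, personalized learning, stochastic block model, local identifiability, belief propagation, phase transition.

## I. Introduction and Related Work

In social learning, agents update beliefs over a set of hypotheses using private observations and the beliefs of their neighbors [2]–[5]. The central result of the theory concerns identifiability. If all agents share one truth, they can learn it even when no agent could do so alone. It suffices that every wrong hypothesis is ruled out by someone. Limits that apply to all decentralized strategies have also been derived for a common truth [6].

Shumovskaia, Kayaalp and Sayed [1] considered a stochastic block model (SBM) in which each community has its own truth. They showed that traditional strategies reach a consensus regardless of these differences. For two communities and two hypotheses, they gave conditions under which adaptive social learning (ASL) [5] favors the correct hypothesis in each community on average. They also pointed to sparse graphs as a promising regime, and simulated three communities with randomly generated likelihoods.

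With two hypotheses and informative observations, however, each agent could eventually learn alone. The counterpart of the classical result was left open: *can a community learn a truth that none of its members can identify, while surrounded by communities with other truths?* The question is hardest when there are many communities. An agent that holds a few bits about one of $K$ hypotheses needs the help of at least order $\log K$ members of its community, and it does not know who they are. We answer this question for the sparse symmetric SBM with randomly drawn likelihoods.

The closest earlier results concern community detection with side information. Let $D$ be the mean degree and $\lambda$ the strength of homophily.

- For fixed $K$ and vanishing side information, the relevant boundary is the Kesten–Stigum bound $D\lambda^2=1$ [7], [8]. The optimality of belief propagation with side information is studied in [9], [10].
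- Kanade, Mossel and Schramm [11] let $K\to\infty$ and reveal the labels of a small fraction of the nodes. Local algorithms then succeed whenever $D\lambda>1$. Each revealed node carries $\log K$ nats, whereas our agents carry a bounded amount. Growing $K$ without side information is treated in [12].
- For a single hidden community with diverging degrees, belief propagation has a threshold at signal-to-noise ratio $1/e$ [13], [14]. Side information with second moment $\Lambda$ lowers it to $1/(e\Lambda)$ [15]. Our large-degree formula comes from a recursion of the same type.

These results do not give a threshold for bounded information and growing $K$. The main obstacle is the converse, since $K$ competing hypotheses must be controlled over arbitrarily many rounds. The $\chi^2$-information is subadditive for symmetric binary channels [16], but for $K\ge3$ this fails, and a local version is proved in [10].

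Our contributions are the following.

1. In Section III, we prove an information-combining inequality that holds for every $K$. It bounds the $K$-hypothesis problem, at all depths, by a binary problem that does not involve $K$.
2. In Sections IV-A and IV-B, we show that this binary problem gives the exact threshold for learning at every fixed degree. We find the optimal number of rounds to first order, and we compute the threshold at large degree.
3. In Section IV-C, we show that traditional and adaptive social learning fail for $D\lambda^2<1$ when the sensors distinguish finitely many classes, whatever the step-size and combination weights.

## II. Social Learning Model

There are $n$ agents and a set $\Theta$ of $K\ge2$ hypotheses. The truths $\theta_k^\star$ of the agents are independent and uniform on $\Theta$. A community consists of the agents that share a truth. Given the truths, directed links $\ell\to k$ are drawn independently, with probability $p$ inside a community and $q$ across communities:

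$$p=\frac Dn(1-\lambda+\lambda K),\qquad q=\frac Dn(1-\lambda).\tag{1}$$

Here $D>0$ and $\lambda\in(0,1)$. Agent $k$ receives messages from the set $\mathcal N_k$ of its in-neighbors. We write

$$m\triangleq D\lambda,\qquad \gamma\triangleq D\lambda^2.\tag{2}$$

For large $K$, an agent has on average $D$ neighbors, of which $m$ belong to its community.

**Assumption 1 (Randomly drawn likelihoods).** Each agent $k$ knows a feature $x_k(\theta)$ of every hypothesis. The features are i.i.d. with law $G$, independently of the graph and the truths. Given all these variables, agents observe independent i.i.d. streams, and the law of the stream at agent $k$ is determined by $x_k(\theta_k^\star)$.

The *record* $\zeta_k$ consists of the first $t$ observations. We allow $t=\infty$ when $G$ has finite support. Let $f(\cdot|x)$ be the density of the record, let $\bar f=\int f(\cdot|x)\,G(dx)$, and define

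$$L_k(\theta)\triangleq\frac{f(\zeta_k\,|\,x_k(\theta))}{\bar f(\zeta_k)},\qquad \Lambda\triangleq\iint\frac{f(\zeta|x)^2}{\bar f(\zeta)}\,d\zeta\,G(dx).\tag{3}$$

Neither $G$ nor $f$ depends on $K$, and $1<\Lambda<\infty$. ∎

**Example 1 (Coarse sensors).** Let $G$ have $Q\ge2$ support points, with distinct observation laws. Each agent sorts the hypotheses into $Q$ classes, and its entire stream reveals only the class of its truth. For $t=\infty$ we have $\Lambda=Q$. An isolated agent is correct with probability at most $Q/K$.

**Example 2 (Gaussian sensors).** Let $G=N(0,\sigma^2)$, and let each observation be the true feature plus standard Gaussian noise. Then $\Lambda=1+t\sigma^2$.

An *$r$-round protocol* may base the decision $\widehat\theta_k$ on everything held by the agents within $r$ hops upstream of $k$. This includes their features, records, identities and neighbor lists. Messages and computation are unrestricted. The optimal accuracy is

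$$a_K(r)\triangleq\lim_{n\to\infty}\ \sup_{r\text{-round protocols}}\ \mathbb P\big(\widehat\theta_k=\theta_k^\star\big).\tag{4}$$

The limit in $n$ is always taken first. Our results therefore do not address protocols whose duration grows with $n$.

We will study the following recursion, in which each agent selects the hypothesis with the largest belief:

$$\psi_{k,0}(\theta)\propto L_k(\theta),\qquad \psi_{k,i}(\theta)\propto L_k(\theta)\prod_{\ell\in\mathcal N_k}\big(1-\lambda+\lambda K\,\psi_{\ell,i-1}(\theta)\big).\tag{5}$$

This is belief propagation [7] written for one-way links. ASL discounts a received belief by raising it to a power, whereas (5) mixes it with the uniform belief.

## III. Stochastic Block Model

### A. Local Structure

Consider a rooted tree in which every vertex has a Poisson$(D)$ number of children. Declare each edge *open* independently with probability $\lambda$, and give each open cluster an independent uniform label from $\Theta$. The label of a vertex is its truth, and features and records follow Assumption 1. We call this the *tree model*.

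**Lemma 1 (Optimal strategy).** *Fix $K$ and $r$. As $n\to\infty$, the $r$-hop neighborhood of an agent converges in total variation to the tree model. There, (5) computes the posterior $\psi_r$ of the root label given the data up to depth $r$. Hence (5) attains $a_K(r)=\mathbb E\max_\theta\psi_r(\theta)$.*

*Proof.* See Appendix A. ∎

We next introduce a binary problem on the same tree, in which every vertex carries a single pair $(x_v,\zeta_v)$.

- Under $\mathbb P_0$, all features have law $G$, all records have density $\bar f$, and they are independent.
- Under $\mathbb P_1$, the records in the open cluster of the root are instead drawn from $f(\cdot|x_v)$.

The open edges are not observed. Let $W_r$ be the likelihood ratio of the data up to depth $r$, and let $L=f(\zeta|x)/\bar f(\zeta)$ be that of the root pair. Then

$$W_0=L,\qquad W_{r+1}=L\prod_{c}\big(1-\lambda+\lambda W_r^{(c)}\big),\tag{6}$$

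where $c$ runs over the children of the root. Recursions of this form also arise in hierarchical pinning models [17].

Under $\mathbb P_0$, the sequence $(W_r)$ is a martingale with mean one. We call the model **subcritical** if this martingale is uniformly integrable, and **supercritical** otherwise. The definition does not involve $K$.

### B. Comparison with the Binary Problem

Let $(P_\theta)_{\theta\in\Theta}$ be an experiment, with mixture $\bar P=K^{-1}\sum_\theta P_\theta$. Its *normalized posterior* is the vector $\xi(\theta)=dP_\theta/d\bar P$, regarded as a random vector under $\bar P$. The experiment is *symmetric* if this vector is exchangeable.

**Lemma 2 (Information combining).** *Let $u$ and $v$ be the normalized posteriors of two symmetric experiments. Let $\xi$ be the normalized posterior when both are observed, independently given the hypothesis. For all $a\ge0$ and $1<s\le2$,*

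$$\mathbb E\big(a+\xi(\theta)\big)^s\le\mathbb E\big(a+u(\theta)v(\theta)\big)^s,\tag{7}$$

*where $u$ and $v$ are independent on the right-hand side.*

*Proof.* See Appendix B. ∎

For $a=0$ and $s=2$, the lemma says that one plus the $\chi^2$-information is submultiplicative for every $K$. The parameter $a$ allows the inequality to pass through an edge of the tree, which leads to the next result.

**Theorem 1 (Comparison at all depths).** *Under Assumption 1, for all $D,\lambda,K,r$ and $1<s\le2$,*

$$K^{s-1}\,\mathbb E\sum_\theta\psi_r(\theta)^s\le\mathbb E_0W_r^s,\qquad\text{and hence}\qquad a_K(r)\le\left(\frac{\mathbb E_0W_r^s}{K^{s-1}}\right)^{1/s}.\tag{8}$$

*Proof.* See Appendix C. ∎

## IV. Truth Learning

### A. The Threshold

For $m>1$, let $\eta\in(0,1)$ solve $1-\eta=e^{-m\eta}$, and define

$$\rho\triangleq\eta-m\eta(1-\eta)>0,\qquad r_K^\star\triangleq\frac{\log\log K}{\log m}.\tag{9}$$

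The open cluster of the root is infinite with probability $\eta$. It continues to infinity through at least two children with probability $\rho$. Both probabilities tend to one as $m\to\infty$.

**Theorem 2 (Sharp threshold).** *Let Assumption 1 hold, fix $D$ and $\lambda$, and let $K\to\infty$.*

*(a) If $m\le1$, the model is subcritical and $\sup_r a_K(r)\to0$.*

*(b) Suppose that $m>1$ and the model is subcritical. For every $s\in(1,2]$ with $D\lambda^s>1$, there is a constant $C$ such that*

$$a_K(r)\le C\,K^{-(s-1)/s}\qquad\text{for all }K\text{ and }r.\tag{10}$$

*(c) Suppose that the model is supercritical, and let $\varepsilon>0$. If $r_K\le(1-\varepsilon)r_K^\star$, then $a_K(r_K)\to0$. If $r_K\ge(1+\varepsilon)r_K^\star$, then*

$$\rho\le\liminf_{K\to\infty}a_K(r_K)\le\limsup_{K\to\infty}a_K(r_K)\le\eta.\tag{11}$$

*Proof.* See Appendix D. ∎

The theorem covers every parameter value, including the boundary between the two phases. Above the threshold, the guaranteed accuracy $\rho$ and the time $r_K^\star$ depend only on $m$. The quality of the sensors decides whether learning occurs, but it does not affect the learning time to first order.

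**Remark 1.** The undirected SBM has the same local limit. All results carry over, provided that each message in (5) omits the factor received from its recipient. ∎

### B. Location of the Threshold

For $0<\gamma\le1$, define

$$\Lambda_c(\gamma)\triangleq\frac{e^{\gamma-1}}{\gamma}.\tag{12}$$

**Theorem 3 (Critical amount of information).** *Let Assumption 1 hold.*

*(a) If $\gamma<1$ and $\Lambda\le\Lambda_c(\gamma)$, the model is subcritical at every degree, and $a_K(r)\le(\gamma K)^{-1/2}$ for all $K$ and $r$.*

*(b) Fix $\gamma\le1$ and a likelihood model with $\Lambda>\Lambda_c(\gamma)$, and let $\lambda=\sqrt{\gamma/D}$. The model is supercritical for all sufficiently large $D$. In particular,*

$$\lim_{D\to\infty}\ \liminf_{K\to\infty}\ a_K\big(\lceil 2r_K^\star\rceil\big)=1.\tag{13}$$

*(c) If $\gamma>1$, the model is supercritical at every degree.*

*(d) If $m>1$, coarse sensors with $Q$ equiprobable classes and $t=\infty$ are supercritical for all $Q\ge Q_0(D,\lambda)$.*

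*Proof.* See Appendix E. ∎

At large degree, the accuracy thus jumps from zero to nearly one as $\Lambda$ crosses $\Lambda_c(\gamma)$. The likelihoods enter through their second moment, and not through the Kullback–Leibler divergence that governs learning with a common truth. For small $\gamma$ we have $\Lambda_c(\gamma)\sim1/(e\gamma)$, in agreement with the single-community formula of [15].

The next result treats agents that never stop observing.

**Corollary 1 (Unlimited streams).** *Consider the coarse sensors of Example 1. If the model with $t=\infty$ is subcritical, the accuracy of every streaming protocol vanishes as $K\to\infty$, uniformly in time. If it is supercritical, then so is the model with some finite $t$ that does not depend on $K$.*

*Proof.* See Appendix E. ∎

At large degree and for $\gamma\le1$, the condition that replaces global identifiability is therefore $Q>e^{\gamma-1}/\gamma$.

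**Example 3.** Suppose that each agent can only ever learn one bit about its truth, so that $Q=2$. At large degree, the communities learn all $\log_2K$ bits when $\gamma$ exceeds approximately $0.232$, and fail below this value. For $Q=10$, the critical value is approximately $0.038$.

**Example 4.** For Gaussian sensors and $\gamma<1$, the critical number of observations at large degree is $(\Lambda_c(\gamma)-1)/\sigma^2$, independently of $K$. By (8) with $r=0$, an isolated agent needs a number of observations that grows at least linearly in $K$.

### C. Traditional and Adaptive Social Learning

Call a strategy *additive* if agent $k$ selects, with uniform tie-breaking, a maximizer of

$$S(\theta)=\sum_{v}g_v\big(x_v(\theta)\big).\tag{14}$$

The sum runs over the agents within $r$ hops. The real-valued functions $g_v$ may depend arbitrarily on the graph and the records in this neighborhood.

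Geometric averaging from uniform initial beliefs has this form when the likelihoods have a common support. For ASL with step-size $\delta$ and combination matrix $A$, unrolling the recursion makes $g_v$ a weighted sum of the log-likelihoods of agent $v$, with weights $\delta(1-\delta)^j[A^j]_{vk}$. The traditional strategy has weights $[A^j]_{vk}$. The class (14) also allows negative weights and arbitrary time windows.

**Theorem 4 (Failure of additive strategies).** *Let Assumption 1 hold, with $G$ of finite support and $\gamma<1$. There is a constant $C$, depending only on $G$ and $\gamma$, such that for all $t$ and $r$ the accuracy of every additive strategy is at most $C/\sqrt{\log K}$ in the limit $n\to\infty$.*

*Proof.* See Appendix F. ∎

For instance, take $Q=2$, $\gamma=1/2$ and a large degree. As $K$ grows, recursion (5) gives almost every agent its own truth. The fraction of correct agents under ASL tends to zero, for every choice of step-size and locally determined weights.

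## V. Conclusions

For sparse symmetric block models with many communities and randomly drawn likelihoods, we determined when a bounded amount of information per agent suffices for local cooperation to reveal each community's truth. The threshold is that of a single binary testing problem, and it is attained by recursion (5). At large degree it is given by $\Lambda=e^{\gamma-1}/\gamma$.

At finite degree, we have characterized the threshold but have no closed form for it. The limiting accuracy above the threshold is located only between $\rho$ and $\eta$. Unequal communities, and protocols whose duration grows with the network, remain open.

## Appendix A: Proof of Lemma 1

We use the standard exploration argument [19]. With probability tending to one, every community has size $(1+o(1))n/K$. Explore the in-neighbors of an agent breadth-first, to depth $r+1$.

For an explored agent with truth $\theta$, the numbers of new in-neighbors with the various truths $\theta'$ are independent binomial variables. They converge in total variation to Poisson variables with means $D(\lambda\mathbb 1\{\theta'=\theta\}+(1-\lambda)/K)$. The number of explored agents is tight, and each additional link among them has probability $O(1/n)$. This proves convergence to the tree model.

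The identities of the agents are exchangeable, and the shape of the tree is independent of the labels. Neither carries information about the root label.

Let $P_\theta$ be the law of the data in a subtree whose root has label $\theta$. If a parent has label $\theta$, the subtree of each child has law $\lambda P_\theta+(1-\lambda)\bar P$. The density of this law with respect to $\bar P$ is $1-\lambda+\lambda K\psi(\theta)$, where $\psi$ is the posterior of the child. These subtrees and the parent's own data are conditionally independent, so Bayes' rule gives (5).

## Appendix B: Proof of Lemma 2

We first prove a rearrangement inequality. Throughout, $0/0=0$.

**Lemma 3 (Rearrangement).** *Let $u,v\in[0,\infty)^K$ each have average one. Let $\sigma$ be a uniform permutation, and let $Z=K^{-1}\sum_iu_iv_{\sigma(i)}$. If $h:[0,\infty)\to[0,\infty)$ is convex and differentiable with $h(0)=0$, then*

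$$\mathbb E\left[\frac1{KZ}\sum_ih(u_iv_{\sigma(i)})\right]\le\frac1{K^2}\sum_{i,j}h(u_iv_j).\tag{15}$$

*Proof.* Fix $\epsilon>0$ and put $c_{ij}=\mathbb E[(Z+\epsilon)^{-1}\mid\sigma(i)=j]$. We claim that if $u_i\ge u_{i'}$ and $\Delta$ is nondecreasing, then

$$\sum_j\Delta(v_j)(c_{ij}-c_{i'j})\le0.\tag{16}$$

Let $Z'$ be the value of $Z$ after $\sigma(i)$ and $\sigma(i')$ are exchanged. The exchange preserves the law of $\sigma$, so the left side of (16) equals

$$\frac K2\,\mathbb E\left[\big(\Delta(v_{\sigma(i)})-\Delta(v_{\sigma(i')})\big)\left(\frac1{Z+\epsilon}-\frac1{Z'+\epsilon}\right)\right].$$

Since $Z-Z'=(u_i-u_{i'})(v_{\sigma(i)}-v_{\sigma(i')})/K$, the product of the two factors is nonpositive. This proves (16). The same claim holds with the roles of $u$ and $v$ exchanged.

Let $H(w)=K^{-1}\sum_ih(u_iw)$ and $\bar H=K^{-1}\sum_jH(v_j)$. For $u_i>u_{i'}$, define

$$\Delta_{ii'}(w)=u_{i'}h(u_iw)-u_ih(u_{i'}w).$$

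Its derivative is $u_iu_{i'}\big(h'(u_iw)-h'(u_{i'}w)\big)\ge0$. Using that $u$ has average one, and then (16), we obtain

$$\sum_{i,j}\big[h(u_iv_j)-u_iH(v_j)\big]c_{ij}=\frac1K\sum_{(i,i'):\,u_i>u_{i'}}\ \sum_j\Delta_{ii'}(v_j)(c_{ij}-c_{i'j})\le0.\tag{17}$$

Similarly, since $v$ has average one,

$$\sum_{i,j}u_i\big[H(v_j)-v_j\bar H\big]c_{ij}=\frac1K\sum_{(j,j'):\,v_j>v_{j'}}\big[v_{j'}H(v_j)-v_jH(v_{j'})\big]\sum_iu_i(c_{ij}-c_{ij'})\le0.\tag{18}$$

Here the bracket is nonnegative because $H$ is convex with $H(0)=0$. The last sum is nonpositive by the exchanged form of (16).

Adding (17) and (18) gives

$$\frac1{K^2}\sum_{i,j}h(u_iv_j)c_{ij}\le\frac{\bar H}{K^2}\sum_{i,j}u_iv_jc_{ij}=\bar H\,\mathbb E\frac Z{Z+\epsilon}\le\bar H.$$

Letting $\epsilon\downarrow0$ proves (15) by monotone convergence. ∎

We now prove Lemma 2. Define

$$\varphi(w)=(a+w)^s-a^s,\qquad g(w)=\frac{\varphi(w)}w,\qquad h(w)=w^2g'(w)=w\varphi'(w)-\varphi(w).\tag{19}$$

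Because $s\le2$, the function $g(w)=\int_0^1\varphi'(yw)\,dy$ is concave. Moreover, $h(0)=0$, and

$$h'(w)=s(s-1)\,w(a+w)^{s-2}$$

is nonnegative and nondecreasing. Thus $h$ satisfies the assumptions of Lemma 3. Bounding $g(X/Z)$ by the tangent to $g$ at $X$ yields, for $X\ge0$ and $Z>0$,

$$Z\varphi(X/Z)\le\varphi(X)+\frac{h(X)}Z-h(X).\tag{20}$$

Let $R$ be the product of the two mixture laws. Put $X_\theta=u(\theta)v(\theta)$ and $Z=K^{-1}\sum_\theta X_\theta$. The mixture law of the combined experiment has density $Z$ with respect to $R$, and $\xi(\theta)=X_\theta/Z$. Since $X_\theta=0$ whenever $Z=0$, inequality (20) gives

$$\mathbb E\varphi(\xi(\theta))\le\mathbb E_R\varphi(X_\theta)+\mathbb E_R\frac{h(X_\theta)}Z-\mathbb E_Rh(X_\theta).\tag{21}$$

Under $R$, the vectors $u$ and $v$ are independent and exchangeable. We may therefore permute $v$ uniformly at random and apply Lemma 3 conditionally on the two vectors. This shows that $\mathbb E_R[h(X_\theta)/Z]\le\mathbb E_Rh(X_\theta)$, and (7) follows.

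## Appendix C: Proof of Theorem 1

Fix $s\in(1,2]$. For nonnegative random variables, write $U\preceq V$ if

$$\mathbb E(a+U)^s\le\mathbb E(a+V)^s\qquad\text{for all }a\ge0.$$

This relation is transitive. It is preserved by the map $w\mapsto1-\lambda+\lambda w$, and by multiplication with an independent nonnegative variable. Let $\xi_r=K\psi_r(\theta)$. We prove by induction that $\xi_r\preceq W_r$, where $W_r$ has its law under $\mathbb P_0$.

*Initial step.* Let $R$ be the law under which the record of the root has density $\bar f$ and is independent of its $K$ features. Let $X_\theta$ be the normalized likelihood (3), and let $Z=K^{-1}\sum_\theta X_\theta$. Then $\xi_0=X_\theta/Z$, and (21) holds as before. The moments involved are finite because $\Lambda<\infty$.

Condition on the record. The variables $X_\theta$ are then i.i.d. with mean one. The function $c(w)=\mathbb E[(Z+\epsilon)^{-1}\mid X_\theta=w]$ is nonincreasing, while $h(w)/w$ is nondecreasing. Chebyshev's association inequality, applied under the size-biased law of $X_\theta$, gives

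$$\mathbb E\big[h(X_\theta)c(X_\theta)\big]\le\mathbb Eh(X_\theta)\;\mathbb E\big[X_\theta c(X_\theta)\big]=\mathbb Eh(X_\theta)\;\mathbb E\frac Z{Z+\epsilon}\le\mathbb Eh(X_\theta).$$

Let $\epsilon\downarrow0$ and average over the record. By (21), we get $\xi_0\preceq L=W_0$.

*Induction.* Condition on the number of children, which is independent of the root label. The data consist of the root's own experiment and one experiment for each child. All of them are symmetric, and they are independent given the root label. By Appendix A, child $c$ contributes the normalized posterior $1-\lambda+\lambda\xi_r^{(c)}$. Repeated use of Lemma 2, followed by the induction hypothesis, gives

$$\xi_{r+1}\preceq\xi_0\prod_c\big(1-\lambda+\lambda\xi_r^{(c)}\big)\preceq L\prod_c\big(1-\lambda+\lambda W_r^{(c)}\big),$$

with independent factors in each product. Averaging over the number of children completes the induction.

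The case $a=0$ is the first inequality in (8). The second follows from $\max_\theta\psi_r(\theta)\le(\sum_\theta\psi_r(\theta)^s)^{1/s}$ and Jensen's inequality.

## Appendix D: Proof of Theorem 2

A *test* is an event determined by the tree and the pairs $(x_v,\zeta_v)$ up to some finite depth. Its *size* is its probability under $\mathbb P_0$, and its *power* is its probability under $\mathbb P_1$. A vertex *passes* if the event occurs in its subtree.

Let $Y_h$ be the number of depth-$h$ vertices in the open cluster of the root. This is a branching process with Poisson$(m)$ offspring. For $m>1$, the ratio $Y_h/m^h$ converges almost surely to a limit that is positive with probability $\eta$ [20].

The first lemma is a finite-size criterion, similar in spirit to those used for directed polymers [18].

**Lemma 4 (Moments and tests).** *For $m>1$, the following are equivalent.*

1. *The model is supercritical.*
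2. *$\sup_r\mathbb E_0W_r^s=\infty$ for some $s>1$ with $D\lambda^s>1$.*
3. *There are tests with sizes tending to zero and powers whose lower limit is at least $\eta$.*

*Proof.* Exponents $s>1$ with $D\lambda^s>1$ exist because $m>1$. Boundedness in $L^s$ implies uniform integrability, so 1 implies 2.

For a test $A$ of depth $r$, we have $\mathbb P_1(A)=\mathbb E_0[W_r\mathbb 1_A]$. Under uniform integrability, the power must therefore vanish with the size. Hence 3 implies 1.

Assume 2. The condition $D\lambda^s>1$ allows us to choose $\kappa$ with

$$1-\frac1s<\kappa<\frac{\log m}{\log D}<1.$$

Suppose that $\mathbb P_1(A)\le C\,\mathbb P_0(A)^\kappa$ for all tests. For $A=\{W_r>w\}$ we have $\mathbb P_0(A)\le\mathbb P_1(A)/w$, and so

$$\mathbb P_1(W_r>w)\le C'w^{-\kappa/(1-\kappa)}$$

uniformly in $r$. Since $s-1<\kappa/(1-\kappa)$, this bounds $\mathbb E_0W_r^s=\mathbb E_1W_r^{s-1}$, contradicting 2.

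There are therefore tests with sizes $\alpha_j$ and powers $\beta_j>j\alpha_j^\kappa$. In particular, $\alpha_j\to0$. Put $h_j=\lceil\kappa\log(1/\alpha_j)/\log m\rceil$, and consider the event that some vertex at depth $h_j$ passes the $j$-th test. Its size is at most

$$D^{h_j}\alpha_j\le D\,\alpha_j^{1-\kappa\log D/\log m}\longrightarrow0.$$

Its power is at least $1-\mathbb E(1-\beta_j)^{Y_{h_j}}$. This tends to $\eta$, because $\beta_jm^{h_j}\ge j$. ∎

For finite $K$, a *$\theta$-test* is a test applied to the pairs $(x_v(\theta),\zeta_v)$ in the tree model. Given the labels, these pairs are independent, and the law of each depends only on whether its vertex has label $\theta$.

The power of a $\theta$-test is its probability given root label $\theta$. Its size is its probability given any other root label, and by symmetry the choice of that label does not matter. For a fixed test, the size and power converge as $K\to\infty$ to their values under $\mathbb P_0$ and $\mathbb P_1$. Indeed, within a fixed depth, a cluster other than that of the root has label $\theta$ with probability $O(1/K)$. We use $K=\infty$ to denote the binary problem.

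**Lemma 5 (Amplification).** *Let $m>1$ and $0<\epsilon<\eta/2$. There are integers $h\ge1$ and $N\ge\max\{2,m^{(1-\epsilon)h}\}$, and positive constants $\alpha_*,C,K_0$, all depending only on $D,\lambda,\epsilon$, with the following property.*

*Let $K_0\le K\le\infty$, and suppose that a $\theta$-test of depth $h_0$ has size below $\alpha_*$ and power above $\eta/2$. Then for each $j\ge1$ there is a $\theta$-test of depth $h_0+jh$ with*

$$\text{power}\ge\eta-\epsilon,\qquad\text{size}\le\max\{C/K,\ e^{-N^j}\}.\tag{22}$$

*Proof.* Put $N=\lceil m^{(1-\epsilon)h}\rceil$. Choose $h$ so large that $N\ge2$ and

$$\mathbb P\big(\mathrm{Bin}(Y_h,\eta/2)\ge N\big)\ge\eta-\epsilon.$$

Given a test, form a new one by requiring that at least $N$ vertices at depth $h$ pass. If the old power is at least $\eta/2$, the new power is at least $\eta-\epsilon>\eta/2$.

Let $\alpha$ and $\alpha'$ be the old and new sizes. Suppose that the root label differs from $\theta$. The probability that label $\theta$ occurs within depth $h$ is at most $c_1/K$, where $c_1=\sum_{i\le h}D^i$. If it does not occur, the $V_h$ vertices at depth $h$ pass independently with probability $\alpha$. Hence

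$$\alpha'\le\frac{c_1}K+c_2\alpha^N,\qquad c_2=\max\left\{1,\ \mathbb E\binom{V_h}N\right\}<\infty.$$

With $c=(2c_2)^{1/(N-1)}\ge1$, this implies

$$c\alpha'\le\max\{2cc_1/K,\ (c\alpha)^N\}.$$

Take $\alpha_*=1/(ec)$ and $K_0=2cc_1$. By induction, the size $\alpha_j$ after $j$ steps satisfies $c\alpha_j\le\max\{2cc_1/K,\ e^{-N^j}\}$. This proves (22) with $C=2c_1$. ∎

We also need an upper bound on the accuracy. Let $\mathcal C_r$ be the open cluster of the root, truncated at depth $r$. Reveal the tree, its open edges and the labels of all other clusters. The root label remains uniform, and only the data in $\mathcal C_r$ depend on it. These data are independent across vertices given that label. Each vertex contributes mutual information at most $\mathbb E_1\log L\le\log\Lambda$. Fano's inequality gives

$$a_K(r)\le\mathbb E\min\left\{1,\ \frac{|\mathcal C_r|\log\Lambda+\log2}{\log K}\right\}.\tag{23}$$

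*Part (a).* If $m\le1$, the cluster of the root is almost surely finite. Thus $\mathbb P_1\ll\mathbb P_0$ on the infinite tree, which implies uniform integrability. Dominated convergence in (23) gives $\sup_ra_K(r)\to0$.

*Part (b).* By Lemma 4, $\sup_r\mathbb E_0W_r^s<\infty$. Now apply Theorem 1.

*Part (c).* The upper bound in (11) follows from (23) by dominated convergence. If $r_K\le(1-\varepsilon)r_K^\star$, then

$$\mathbb E|\mathcal C_{r_K}|\le\frac{m^{r_K+1}}{m-1}=o(\log K),$$

so (23) also gives $a_K(r_K)\to0$.

For the lower bound, choose $\epsilon<\eta/2$ with $(1-\epsilon)^{-1}<1+\varepsilon$. Lemma 4 supplies a fixed test with size below $\alpha_*$ and power above $\eta/2$. These inequalities persist for all large finite $K$. Apply Lemma 5 with $j=\lceil\log\log K/\log N\rceil$. For every $\theta$, we obtain a $\theta$-test with

$$\text{size}=O(1/K),\qquad\text{power}\ge\eta-\epsilon,\qquad\text{depth}\le\frac{r_K^\star}{1-\epsilon}+O(1).$$

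Let the root select $\theta$ if it is the only hypothesis whose test is passed by at least two children. Requiring two branches is an idea from [11].

For a wrong hypothesis, the number of passing children is Poisson with mean $O(1/K)$. It reaches two with probability $O(K^{-2})$, so all wrong hypotheses together contribute $O(1/K)$. For the true hypothesis, the number of passing children dominates a Poisson variable with mean $m(\eta-\epsilon)$.

This rule uses at most $r_K$ rounds for large $K$. Therefore

$$\liminf_{K\to\infty}a_K(r_K)\ge1-e^{-m(\eta-\epsilon)}\big(1+m(\eta-\epsilon)\big).$$

As $\epsilon\downarrow0$, the right side tends to $\rho$.

**Remark 2.** The proof of Lemma 5 uses only that the data tested at each vertex are conditionally independent, with a law that depends on whether the label equals $\theta$. It therefore also applies to a noise model that was left open in [11]. There, each vertex reports its label with a fixed probability $\omega>0$, and reports a uniform label otherwise.

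The test "some vertex at depth $h_0$ reports $\theta$" has size at most $D^{h_0}/K$. For $m>1$ and large fixed $h_0$, its power exceeds $\eta/2$. The argument above then gives accuracy at least $\rho-o(1)$ as $K\to\infty$. ∎

## Appendix E: Proof of Theorem 3 and Corollary 1

Let $M_r=\mathbb E_0W_r^2$. From (6) and the Poisson generating function,

$$M_0=\Lambda,\qquad M_{r+1}=\Lambda e^{\gamma(M_r-1)}.\tag{24}$$

*Part (a).* If $\Lambda\le e^{\gamma-1}/\gamma$, induction gives $M_r\le1/\gamma$ for all $r$. The martingale is then uniformly integrable, and Theorem 1 with $s=2$ gives the bound.

*Part (c).* If $\gamma>1$, then $M_{r+1}-1\ge\gamma(M_r-1)$. Since $\Lambda>1$, we get $M_r\to\infty$. Apply Lemma 4 with $s=2$.

*Part (d).* Consider the test that the feature of the root equals the class identified by its record. It has size $1/Q$ and power one. If $1/Q<\alpha_*$, Lemma 5 with $K=\infty$ and $\epsilon=\eta/4$ gives tests with vanishing size and power bounded away from zero. This excludes uniform integrability.

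*Part (b).* We first use a Gaussian approximation, as in [13]–[15], to construct a test of small size. We then reduce its size to zero at a fixed large degree.

Call $b\ge0$ *reachable* if there are statistics $S_D$, of depth independent of $D$ and not involving the root pair, such that as $D\to\infty$,

$$S_D\Rightarrow N(0,1)\ \text{ under }\mathbb P_0,\qquad S_D\Rightarrow N(b,1)\ \text{ under }\mathbb P_1.$$

The standardized number of children shows that $0$ is reachable.

Suppose that $b$ is reachable. Under both measures, the root pair is independent of $S_D$. The likelihood ratio between the two limiting joint laws is $V=Le^{bS-b^2/2}$. Under the null limit, where $S$ is standard Gaussian, its variance is $\Lambda e^{b^2}-1>0$.

For a large constant $B$, let $U_D$ be $\min\{B,\ Le^{bS_D-b^2/2}\}$, standardized to have mean zero and variance one under $\mathbb P_0$. These statistics are uniformly bounded for large $D$, and

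$$\lim_{D\to\infty}\mathbb E_1U_D=z_B\triangleq\frac{\operatorname{Cov}(V,\min\{V,B\})}{\sqrt{\operatorname{Var}(\min\{V,B\})}},\qquad\lim_{B\to\infty}z_B^2=\Lambda e^{b^2}-1.$$

Now form $S_D'=D^{-1/2}\sum_cU_D^{(c)}$ from the subtrees of the children. This is a compound Poisson variable with jumps of order $D^{-1/2}$, so it is asymptotically Gaussian under both measures.

Under $\mathbb P_0$, it has mean zero and variance one. Under $\mathbb P_1$, each subtree has law $(1-\lambda)\mathbb P_0+\lambda\mathbb P_1$. The mean is then $\sqrt\gamma\,\mathbb E_1U_D$, and the variance is $1-\lambda+\lambda\mathbb E_1U_D^2\to1$. Hence $\sqrt\gamma\,z_B$ is reachable.

Suppose that the supremum $b_*$ of the reachable values were finite. It would satisfy $b_*^2\ge\gamma(\Lambda e^{b_*^2}-1)$. With $M=1+b_*^2/\gamma$, this gives

$$\Lambda\le Me^{-\gamma(M-1)}\le\Lambda_c(\gamma),$$

contrary to assumption. Thus arbitrarily large values of $b$ are reachable. The event $\{S_D>b/2\}$, for a large reachable $b$, gives for all large $D$ a test with

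$$\text{size }\alpha\le\frac{\gamma^2}{12\cdot8^4},\qquad\text{power }\beta\ge\frac12.\tag{25}$$

Fix such a $D$, with $m\ge256$ and $D\ge4\cdot8^4/\gamma^2$. The number of children that pass is Poisson. Its mean is $D\alpha$ under $\mathbb P_0$, and lies in $[D\alpha+m/4,\ D\alpha+m]$ under $\mathbb P_1$. Define a new test by requiring this number to be at least $D\alpha+m/8$.

Recall that $m^2=D\gamma$. By Chebyshev's inequality, the new power is at least

$$1-\frac{D\alpha+m}{(m/8)^2}=1-64\left(\frac\alpha\gamma+\frac1m\right)\ge\frac12.$$

By the fourth central moment of the Poisson law, the new size is at most

$$\frac{3(D\alpha)^2+D\alpha}{(m/8)^4}=8^4\left(\frac{3\alpha^2}{\gamma^2}+\frac\alpha{D\gamma^2}\right)\le\frac\alpha2.$$

The new test again satisfies (25). Iterating gives vanishing sizes with power at least $1/2$, so the model is supercritical. Finally, (13) follows from Theorem 2, since $m=\sqrt{\gamma D}\to\infty$.

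*Corollary 1.* A protocol that receives the entire streams in advance can simulate any streaming protocol. The first claim therefore follows from parts (a) and (b) of Theorem 2.

For the second claim, take $\alpha_*$ from Lemma 5 with $\epsilon=\eta/4$. Lemma 4 gives a test for $t=\infty$ with size below $\alpha_*$ and power above $\eta/2$. The $\sigma$-fields generated by records of length $t$ increase to the full one. We can thus approximate this test, under $\mathbb P_0+\mathbb P_1$, by a test that uses records of finite length and satisfies the same inequalities. Lemma 5 with $K=\infty$ shows that the model with this record length is supercritical.

## Appendix F: Proof of Theorem 4

We work on the tree model truncated at depth $r$, and denote the tree by $T$. Let $\theta^\star$ be the root label and $\mathcal C$ its open cluster. Let $\mathcal O$ be the set of vertices outside $\mathcal C$ that also have label $\theta^\star$. Put

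$$B=\frac1{\min_xG(x)},\qquad J=\frac{\log K}{2B},$$

where the minimum is over the support of $G$. We implement tie-breaking by independent random priorities.

The records $\zeta=(\zeta_v)$ are i.i.d. with density $\bar f$, independently of the tree and the labels. Given the tree, labels and records, the features are independent. The entry $x_v(\theta)$ follows the posterior law given $\zeta_v$ if $v$ has label $\theta$, and has law $G$ otherwise.

We compare the feature array $x$ with two modified arrays.

*An uninformative array.* Obtain $x^0$ by redrawing $x_v(\theta^\star)$ from $G$ for every $v\in\mathcal C$. Then $\theta^\star$ is independent of $(T,\zeta,x^0)$. Applied to $x^0$, the strategy is correct with probability $1/K$.

*A favorable array.* Let $b_v=\max g_v-\min g_v$, and fix a maximizer and a minimizer of each $g_v$. Define probabilities $\pi_v$ as follows.

- If at most $J$ of the $b_v$ are positive, put $\pi_v=\mathbb 1\{b_v>0\}$.
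- Otherwise, put $\pi_v=\min\{1,b_v/\tau\}$, with $\tau>0$ chosen so that $\sum_v\pi_v^2=J$.

These probabilities are functions of $(T,\zeta)$. Obtain $x^+$ from $x^0$ by overwriting the entry $(v,\theta^\star)$ with the maximizer of $g_v$, independently with probability $\pi_v$, for each $v\notin\mathcal O$.

Each entry that may be overwritten originally has law $G$. The density of the model with $x^+$, relative to the model with $x^0$, therefore has second moment at most

$$\sup_{T,\zeta}\ \prod_v(1+B\pi_v^2)\le e^{BJ}=K^{1/2}.$$

By the Cauchy–Schwarz inequality, the strategy applied to $x^+$ is correct with probability at most $K^{-1/4}$.

*Comparison of the scores.* Let $S^+$ be the score (14) computed from $x^+$. It agrees with $S$ at every hypothesis other than $\theta^\star$. Hence the accuracy on the actual data is at most

$$K^{-1/4}+\mathbb P\big(S^+(\theta^\star)<S(\theta^\star)\big).\tag{26}$$

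When at most $J$ of the $b_v$ are positive, we always have $S^+(\theta^\star)\ge S(\theta^\star)$. Consider the other case. Put $H_v=\pi_v$ if $v\notin\mathcal O$, its entry was overwritten, and $x_v^0(\theta^\star)$ is the chosen minimizer. Put $H_v=0$ otherwise.

A vertex outside $\mathcal C$ increases the score by at least $\tau H_v$. A vertex in $\mathcal C$ cannot decrease the score if $\pi_v=1$, and otherwise decreases it by at most $b_v=\tau\pi_v$. Since $H_v\le\pi_v$,

$$\frac{S^+(\theta^\star)-S(\theta^\star)}\tau\ge\sum_vH_v-2\sum_{v\in\mathcal C}\pi_v.\tag{27}$$

Given $(T,\zeta)$, each vertex lies in $\mathcal O$ with probability at most $1/K$. By Markov's inequality, $\sum_{v\notin\mathcal O}\pi_v^2\ge J/2$ except with probability $2/K$.

Given also the labels and open edges, the $H_v$ are independent and lie in $[0,1]$. Moreover, $\mathbb EH_v\ge\pi_v^2/B$ for $v\notin\mathcal O$. Their sum then has mean at least $J/(2B)$, and variance at most its mean. By Chebyshev's inequality, $\sum_vH_v\ge J/(4B)$ except with a further probability $8B/J$.

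A vertex at depth $|v|$ lies in $\mathcal C$ with probability $\lambda^{|v|}$. The Cauchy–Schwarz inequality gives

$$\mathbb E\sum_{v\in\mathcal C}\pi_v\le\sqrt J\,\Big(\mathbb E\sum_{v\in T}\lambda^{2|v|}\Big)^{1/2}\le\sqrt{\frac J{1-\gamma}}.$$

Thus $2\sum_{v\in\mathcal C}\pi_v\le J/(4B)$ except with probability $8B/\sqrt{(1-\gamma)J}$. Combining these estimates with (26) and (27), the accuracy is at most

$$K^{-1/4}+\frac2K+\frac{8B}J+\frac{8B}{\sqrt{(1-\gamma)J}}\le\frac C{\sqrt{\log K}}.$$

This bound does not depend on $t$, $r$ or the functions $g_v$.
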